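# The generating function of the Pearcey process is not reducible to the Painlevé equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generating function of the occupancy numbers of the Pearcey process, for a compactly supported step weight with $N\ge2$ jumps, as a function of a translation parameter $s$ and of the time $\tau$. On every real line of the $(s,\tau)$-plane parallel to neither axis, its logarithmic derivative satisfies an algebraic differential equation of order $4N$ and none of lower order. Moreover, it cannot be obtained by any finite succession of nonlinear equations of lower order, linear equations and abelian functions. In particular it has no such expression in terms of the six Painlevé equations. At any fixed $\tau$, the same holds in the variable $s$ once the endpoints are dilated by a factor outside a countable set. For the gap probability of $(-r,r)$ at $\tau=0$, it holds in the variable $r$ with order $4$. This last case rests on the algebraic independence of $\pi$ and $\Gamma(1/4)$.

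**Keywords:** Pearcey process, generating function, Painlevé equations, irreducibility, differential Galois theory.

## 1 Introduction

The Pearcey process is the determinantal point process that describes eigenvalues near a cusp of the limiting density. Brézin and Hikami [BH] found it for Gaussian matrices with an external source. It also governs non-intersecting Brownian motions at the moment they split into two groups [BK, TW06], skew plane partitions [OR], and cusps of complex Wigner-type matrices [EKS].

In the bulk and at the edge, the basic gap probabilities are given by Painlevé transcendents. One finds Painlevé V for an interval in the sine process [JMMS] and Painlevé II for a half-line in the Airy process [TW94]. At the cusp only larger systems have been found. A Hamiltonian system for a symmetric interval appears in [BH], and was extended by Dai, Xu and Zhang [DXZ] and by Charlier and Moreillon [CM]. Partial differential equations were derived in [TW06, AvM, BC]. For arbitrary intervals, Chouteau [Cho] obtained a Tracy–Widom type formula in terms of $2N$ coupled equations of order three and a coupled nonlinear heat equation.

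These results leave open whether further first integrals or changes of unknowns lead to a Painlevé equation, as they do for the sine and Airy processes. We prove that they do not, and we find the exact order of the new transcendents.

We keep the notation of [Cho]. Let $N\ge2$ and $\vec a=(a_1,\dots,a_N)$ with $a_1<\dots<a_N$. Let $\vec k=(k_0,\dots,k_N)\in[0,1]^{N+1}$ with $k_0=k_N=0$ and $\kappa_j:=k_j-k_{j-1}\neq0$ for $1\le j\le N$. For the Pearcey process with parameter $\tau\in\mathbb R$, set
$$F(\vec a,\tau,\vec k)=\mathbb E\Big(\prod_{j=1}^{N-1}(1-k_j)^{\sharp(a_j,a_{j+1})}\Big).$$
This function extends to an entire function of its arguments.

We use the notion of reducibility of Nishioka and Umemura [Ni, Um], allowing nonlinear steps of higher order. Consider fields $\mathcal K\supset\mathbb C(t)$ of meromorphic functions on a disc that are stable under $d/dt$. The *order* of $f$ over $\mathcal K$ is the transcendence degree of $\mathcal K(f,f',\dots)$ over $\mathcal K$. It is the least order of an algebraic differential equation for $f$ with coefficients in $\mathcal K$.

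A *$d$-tower* is a chain $\mathbb C(t)=\mathcal K_0\subset\dots\subset\mathcal K_m$ of such fields in which each step either has transcendence degree less than $d$, or is strongly normal in the sense of Kolchin [Ko]. The second kind includes adjoining all solutions of a linear equation of any order over the preceding field. It also includes adjoining the abelian functions of an abelian variety, evaluated at elements of that field.

**Definition 1.1.** A meromorphic function $f$ on $\mathbb C$ is *irreducible of order $d$* if

1. its order over $\mathbb C(t)$ is $d$;
2. its order over every field $\mathcal K$ as above is $0$ or $d$;
3. it belongs to no $d$-tower.

**Theorem 1.2.** *Let $\vec a$ and $\vec k$ be as above.*

*i- For every real $c\neq0$, the function*
$$t\mapsto\frac{d}{dt}\log F(\vec a+ct,\,t,\,\vec k)$$
*is irreducible of order $4N$. The same holds for $c=0$ if $a_i+a_j\ne0$ for all $i\le j$.*

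*ii- For every $\tau\in\mathbb R$, and for all $\lambda>0$ outside a countable set depending on $(\vec a,\tau,\vec k)$, the function*
$$s\mapsto\frac{\partial}{\partial s}\log F(\lambda\vec a+s,\,\tau,\,\vec k)$$
*is irreducible of order $4N$.*

For a symmetric interval the order is halved, but it remains larger than two. Write $G(r,\tau,k)=\mathbb E\big((1-k)^{\sharp(-r,r)}\big)$. Then $G(r,0,1)$ is the gap probability studied in [BH].

**Theorem 1.3.**

*i- For every $r>0$ and $k\in(0,1]$, the function $\tau\mapsto\partial_\tau\log G(r,\tau,k)$ is irreducible of order $4$.*

*ii- For every algebraic number $k\in(0,1]$, in particular for $k=1$, the function $r\mapsto\partial_r\log G(r,0,k)$ is irreducible of order $4$.*

**Remark 1.4.** If $y$ solves a Painlevé equation and $\varphi\in\mathcal K$, then $\mathcal K(y\circ\varphi,y'\circ\varphi)$ is a differential field of transcendence degree at most $2$ over $\mathcal K$. Algebraic functions, primitives and exponentials give steps of degree at most $1$. The theorems therefore exclude, in the variables indicated, every finite formula for $F$ or $G$ made of these operations. They also exclude formulas involving Painlevé tau functions or solutions of the associated Lax pairs.

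**Remark 1.5.** We do not know whether the exceptional set in Theorem 1.2 ii is empty, nor whether Theorem 1.3 ii holds for every $\tau$.

The proof starts from the zero solution of the differential system. Galois groups of higher variational equations along a particular solution were used by Morales-Ruiz, Ramis and Simó [MRS] to prove non-integrability. The closest work to ours is that of Casale and Weil [CW]. They used these groups to prove irreducibility of the general solution of second order equations, among them Painlevé II along $y=0$. Their argument relies on Cartan's classification of pseudogroups in dimension two.

Here we compute the groups to all orders in dimension $4N$ and apply the result to many independent copies of one solution. The use of independent copies is borrowed from the model theory of differential fields; see for instance [FJM]. We must then show that the particular solution selected by the Pearcey process satisfies no additional algebraic relation. When $\tau$ varies, this follows from its decay. At fixed $\tau$ we use an expansion for short intervals, together with either linear Galois theory or a theorem of Chudnovsky.

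In Section 2 we write the equations for $F$ as polynomial Hamiltonian systems. Section 3 contains a general irreducibility criterion, and its hypotheses are checked in Section 4. The two theorems are proved in Section 5. Some matrix computations are left to the Appendix.

## 2 From the generating function to Hamiltonian systems

### The Pearcey kernel

Let $\theta_x(\mu)=\mu^4/4-\tau\mu^2/2-x\mu$ and
$$Q(x)=\frac1{2\pi i}\int_{i\mathbb R}e^{-\theta_x(\mu)}d\mu,\qquad P(x)=\frac1{2\pi i}\int_\Sigma e^{\theta_x(\mu)}d\mu,$$
where $\Sigma$ consists of the rays from $\pm e^{i\pi/4}\infty$ to $0$ and from $0$ to $\pm e^{-i\pi/4}\infty$. The function $Q$ is even and $P$ is odd. The substitution $\mu^2=iy$ gives $P'(0)=\pi^{-1/2}e^{-\tau^2/4}$.

Define the column $\phi=(Q,Q',Q'')^T$, the row $\psi=(P''-\tau P,-P',P)$, and
$$B(x)=\begin{pmatrix}0&1&0\\0&0&1\\x&\tau&0\end{pmatrix},\quad C(x)=\begin{pmatrix}0&0&1\\x&\tau&0\\1&x&\tau\end{pmatrix},\quad J=\begin{pmatrix}0&0&0\\1&0&0\\0&1&0\end{pmatrix}.$$
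Then
$$\partial_x\phi=B\phi,\quad\partial_x\psi=-\psi B,\quad2\partial_\tau\phi=C\phi,\quad2\partial_\tau\psi=-\psi C,\quad\psi(x)\phi(x)=0.\tag{2.1}$$
Up to transposition, the Pearcey kernel is [BH, TW06]
$$K(x,y)=\frac{\psi(y)\phi(x)}{x-y}.$$
We have $F=\det(1-K\sigma)$, where $\sigma=\sum_jk_j\chi_{(a_j,a_{j+1})}$.

### The phase space

Let $\mathcal O$ be the set of $3\times3$ matrices of rank one and trace zero. It is a single conjugacy class, of dimension $4$, and its closure is $\overline{\mathcal O}=\mathcal O\cup\{0\}$. Let $R$ be the ring of polynomial functions of $\mathbf A=(A_1,\dots,A_N)\in\overline{\mathcal O}^N$.

For a polynomial $h$, define $\nabla_jh$ by $dh=\sum_j\operatorname{tr}(\nabla_jh\,dA_j)$. We write $\xi_hf=\{h,f\}$ for the derivative of $f$ along the vector field $([\nabla_jh,A_j])_j$. This is the Lie–Poisson bracket on $R$. It is nondegenerate on $\mathcal O^N$.

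With $S=\sum_jA_j$, put
$$v=S_{13},\qquad w=S_{12}+S_{23},\qquad u=S_{23}-S_{12},\qquad z=S_{22},$$
and
$$H=\sum_j\operatorname{tr}\big(B(a_j)A_j\big)-\tfrac32vw,$$
$$\widetilde H=\sum_j\operatorname{tr}\big(C(a_j)A_j\big)-\tfrac32vz-\tfrac14u^2-\tfrac34w^2-\tfrac\tau2v^2+\tfrac14v^3.$$

### The solution attached to the Pearcey process

Where $F\ne0$, define componentwise $\Phi=(1-K\sigma)^{-1}\phi$ and $\Psi=\psi(1-\sigma K)^{-1}$. Set
$$M=\int\sigma(y)\Phi(y)\psi(y)\,dy,\qquad T(X)=X_{13}J+\tfrac12(X_{12}+X_{23})J^2,\qquad g=e^{T(M)},$$
$$A_j=\kappa_j\,g\,\Phi(a_j)\Psi(a_j)\,g^{-1}.\tag{2.2}$$
By the Fredholm series, each $A_j$ is an entire function of $(\vec a,\tau,\vec k)$ divided by a power of $F$. We write $\partial_s=\sum_j\partial_{a_j}$.

**Proposition 2.1.** *The matrices (2.2) lie in $\overline{\mathcal O}$ and satisfy*
$$\partial_sA_j=[\nabla_jH,A_j],\qquad2\partial_\tau A_j=[\nabla_j\widetilde H,A_j],\tag{2.3}$$
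$$\partial_{a_i}A_j=\Big[\frac{A_i}{a_i-a_j}-T(A_i),A_j\Big]\qquad(i\ne j).\tag{2.4}$$
*Moreover*
$$\partial_{a_j}\log F=\operatorname{tr}A_j\Big(B(a_j)-\tfrac v2J-wJ^2+\sum_{i\ne j}\frac{A_i}{a_j-a_i}\Big),\tag{2.5}$$
$$\partial_s\log F=H,\quad\partial_s^2\log F=v,\quad2\partial_\tau\log F=-\operatorname{tr}JM,\quad2\partial_s\partial_\tau\log F=w.\tag{2.6}$$

The proof, by the resolvent method of [IIKS, TW94], is in the Appendix. The two systems (2.3) are those of [Cho] in reduced form: the functions $q_j=\sqrt{\kappa_j}\,\Phi_1(a_j)$ and $p_j=\sqrt{\kappa_j}\,\Psi_3(a_j)$ satisfy the equations found there, and $v=p^Tq$.

### A symmetric interval

Take $\vec a=(-r,r)$ and $\Pi=\operatorname{diag}(1,-1,1)$. By parity, $\Phi(-x)=\Pi\Phi(x)$ and $\Psi(-x)=-\Psi(x)\Pi$, and $M_{13}=0$. Hence $g$ commutes with $\Pi$, and $A_1=\Pi A\Pi$, where $A:=A_2$. It follows that $v=2A_{13}$, $z=2A_{22}$ and $u=w=0$.

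Since $\partial_r=\partial_s-2\partial_{a_1}$, Proposition 2.1 gives
$$\partial_rA=[\nabla h,A],\qquad2\partial_\tau A=[\nabla\tilde h,A],\qquad\partial_r\log G=2h,\tag{2.7}$$
where
$$h=\operatorname{tr}\big(B(r)A\big)-A_{13}(A_{12}+A_{23})+\frac{\operatorname{tr}(\Pi A\Pi A)}{2r},$$
$$\tilde h=\operatorname{tr}\big(C(r)A\big)-3A_{13}A_{22}-\tau A_{13}^2+A_{13}^3.$$
These are systems on one copy of $\overline{\mathcal O}$, on which $\operatorname{tr}(\Pi A\Pi A)=4A_{22}^2$.

### Short intervals

Put $Z(s)=\phi(s)\psi(s)\in\mathcal O$.

**Lemma 2.2.** *Fix $(\vec a,\tau,\vec k)$, and evaluate $M$ and $A_j$ at $(\lambda\vec a+s,\tau,\gamma\vec k)$. Their Taylor coefficients at $\lambda=0$ are polynomials in $s$ and in the entries of $\gamma Z(s)$. These polynomials do not depend on $\gamma$, and they vanish at $Z=0$. Their coefficients are rational if $\vec a,\tau,\vec k$ are rational.*

*Proof.* By (2.1), $\phi(s+y)=U(y)\phi(s)$ and $\psi(s+y)=\psi(s)U(y)^{-1}$, where $U$ is a power series in $y$ with coefficients in $\mathbb Q[s,\tau]$ and $U(0)=I$. Thus $\phi(s+y)\psi(s+y')$ is a power series in $y,y'$ whose coefficients are linear in $Z(s)$. The same holds for $K(s+y,s+y')$, because $\operatorname{tr}Z=0$.

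Each term of the Neumann series of $M$ and of $\kappa_j\Phi(a_j)\Psi(a_j)$ is an integral of a product of such factors. Each factor comes with one power of $\gamma$, and each integration produces at least one power of $\lambda$. Finally, $g^{\pm1}$ is a polynomial in $M$. ∎

## 3 An irreducibility criterion

In this section $N\ge1$. The ring $R=\bigoplus_dR_d$ is graded by degree, and $\{R_d,R_e\}\subset R_{d+e-1}$. Let $\mathfrak m=\bigoplus_{d\ge1}R_d$.

The set $\mathcal O$ is the orbit of a highest weight vector of $\mathfrak{sl}_3$. Hence the homogeneous components of $\mathbb C[\overline{\mathcal O}]$ are irreducible and pairwise non-isomorphic representations of $PSL_3$ [VP]. The components of $R$ of given multidegree in $(A_1,\dots,A_N)$ are therefore irreducible and pairwise non-isomorphic representations of $PSL_3^N$.

Let $\mathsf H=\mathsf H_1+\mathsf H_2+\dots$ be a finite sum with $\mathsf H_d\in\mathbb C(t)\otimes R_d$, and consider
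$$A_j'=[\nabla_j\mathsf H,A_j],\qquad j=1,\dots,N.\tag{3.1}$$
We make two assumptions.

**(G1)** The linear system $A_j'=[\nabla_j\mathsf H_1,A_j]$ on $\mathfrak{sl}_3^N$ has differential Galois group $PSL_3^N$ over $\mathbb C(t)$.

**(G2)** For each irreducible component $V$ of $R_2$, the equation
$$\partial_tf+\{\mathsf H_1,f\}=\mathsf H_2^V\tag{3.2}$$
has no solution $f\in\mathbb C(t)\otimes V$. Here $\mathsf H_2^V$ is the component of $\mathsf H_2$ in $V$.

We call a solution $\mathbf A$ *generic* if no nonzero element of $\mathbb C(t)\otimes R$ vanishes on it. Equivalently, its entries have transcendence degree $4N$ over $\mathbb C(t)$.

**Theorem 3.1.** *Assume (G1) and (G2). Let $\mathbf A$ be a solution of (3.1) with values in $\overline{\mathcal O}^N$, meromorphic on $\mathbb C$.*

*i- If no $A_j$ vanishes identically, and $\mathbf A(t)$ decays faster than every power of $t$ as $t\to+\infty$, then $\mathbf A$ is generic.*

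*ii- If $\mathbf A$ is generic, then $f(t,\mathbf A(t))$ is irreducible of order $4N$ for every $f\in\mathbb C(t)\otimes R$ that is not in $\mathbb C(t)$.*

We use linear differential Galois theory as presented in [vdPS].

### The variational equations along the zero solution

**Lemma 3.2.** *For $d\ge2$, the brackets $\{R_2,R_d\}$ span $R_{d+1}$.*

*Proof.* The span is a subrepresentation. It therefore suffices to find a nonzero bracket in each multidegree $(d_1,\dots,d_N)$ of sum $d+1$. Choose linear forms $\ell,m$ on $\mathfrak{sl}_3$ with $\{\ell,m\}\ne0$, and write $\ell_j=\ell(A_j)$, $m_j=m(A_j)$.

If some $d_j\ge2$, take $\{\ell_j^2,\ m_j^{d_j-1}\prod_{i\ne j}m_i^{d_i}\}$. Otherwise $d_i=d_j=1$ for some $i\neq j$, and we take $\{\ell_i\ell_j,\ \prod_{l\ne i}m_l^{d_l}\}$. These brackets are nonzero because $R$ is a domain. ∎

For $m\ge1$, let $\mathcal G_m$ be the group of automorphisms of the algebra $R/\mathfrak m^{m+1}$ generated by $PSL_3^N$ and by the $\exp\xi_h$ with $h\in\mathfrak m^2$. It is the semidirect product of $PSL_3^N$ and a unipotent group, so it is a connected algebraic group. The map $h\mapsto\xi_h$ identifies its Lie algebra with $\mathfrak m/\mathfrak m^{m+1}$.

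Every algebraic representation $W$ of $\mathcal G_m$ gives a differential module $\mathbb C(t)\otimes W$, with derivation $D=\partial_t+\xi_{\mathsf H}$.

**Proposition 3.3.** *Every differential submodule of $\mathbb C(t)\otimes W$ is stable under all the $\xi_h$, $h\in\mathfrak m$.*

*Proof.* Let $U(t)$ be the solution of $U'=-\xi_{\mathsf H}U$ on $R/\mathfrak m^{m+1}$ that equals the identity at a fixed regular point. It takes values in $\mathcal G_m$, so its Galois group $\mathrm{Gal}_m$ is a closed subgroup of $\mathcal G_m$. The maps $\mathrm{Gal}_{m+1}\to\mathrm{Gal}_m$ are onto. We show that $\mathrm{Gal}_m=\mathcal G_m$. For $m=1$ this is (G1).

The kernel of $\mathcal G_2\to\mathcal G_1$ is the additive group $R_2$. Its intersection with $\mathrm{Gal}_2$ is a subspace stable under $PSL_3^N$, hence a sum of irreducible components. Suppose that the component $V$ is missing.

Let $\mathcal G_2$ act on $V\oplus\mathbb Ce$ as follows. The group $PSL_3^N$ acts naturally on $V$ and fixes $e$. For $h\in R_2$, we set $\xi_hV=0$ and $\xi_he=h^V$. Then $\mathrm{Gal}_2$ acts through $PSL_3^N$, hence semisimply. So $\mathbb C(t)\otimes V$ has a complementary differential submodule, spanned by some $e-f$ with $f\in\mathbb C(t)\otimes V$. Since $D(e-f)$ lies in both submodules, it vanishes. This is equation (3.2), which contradicts (G2). Hence $\mathrm{Gal}_2=\mathcal G_2$.

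For $m>2$, the lowest degree terms of the elements of $\operatorname{Lie}\mathrm{Gal}_m$ span a graded Lie algebra of the same dimension, which contains $R_1$ and $R_2$. By Lemma 3.2 it is all of $\mathfrak m/\mathfrak m^{m+1}$. Thus $\mathrm{Gal}_m=\mathcal G_m$.

The solution space of a differential submodule has the form $U(t)W_0$, where $W_0\subset W$ is stable under $\mathrm{Gal}_m$. Then $W_0$ is stable under $U(t)\in\mathcal G_m$, and the submodule is $\mathbb C(t)\otimes W_0$. ∎

### Several solutions at once

Let $\Lambda$ be one of the algebras $\mathbb C^n$ (with $n\ge1$) or $\mathbb C[\epsilon]/\epsilon^n$ (with $n\ge2$). Let $\Omega\supset\mathbb C(t)$ be any differential field. A *$\Lambda$-solution* is a point $\mathbf Y$ of $\overline{\mathcal O}^N$ with entries in $\Lambda\otimes\Omega$ that satisfies (3.1). Its *coordinates* are the components of these entries in the standard basis of $\Lambda$.

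In the first case, we call $\mathbf Y$ *regular* if it consists of $n$ distinct points of $\mathcal O^N$. In the second case, we call it regular if $\mathbf Y=\mathbf Y_0+\epsilon\mathbf Y_1+\cdots$ with $\mathbf Y_0\in\mathcal O^N$ and $\mathbf Y_1\ne0$.

We say that $\mathbf Y$ *specialises to zero* if every polynomial relation over $\mathbb C(t)$ between its coordinates has zero constant term.

**Proposition 3.4.** *If a regular $\Lambda$-solution specialises to zero, then its coordinates have transcendence degree at least $4Nn$ over $\mathbb C(t)$.*

*Proof.* Let $R^\Lambda$ be the ring generated by the coordinates of a point with entries in $\Lambda$, subject to the components of the equations of $\overline{\mathcal O}^N$. Let $\mathfrak n$ be the ideal generated by these coordinates. Matrices with entries in $\Lambda$ can be substituted into polynomial formulas. In this way each $\xi_h$ acts as a derivation of $R^\Lambda$, and $\mathcal G_m$ acts algebraically on $W=R^\Lambda/\mathfrak n^{m+1}$.

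Let $I\subset\mathbb C(t)\otimes R^\Lambda$ be the ideal of relations of $\mathbf Y$. It is prime and stable under $D$. Proposition 3.3, applied to its image in $\mathbb C(t)\otimes W$, gives $\xi_hI\subset I+\mathfrak n^{m+1}$ for every $m$.

Since $\mathbf Y$ specialises to zero, $\mathfrak n$ generates a proper ideal in the Noetherian domain $(\mathbb C(t)\otimes R^\Lambda)/I$. Krull's intersection theorem now gives $\xi_hI\subset I$. So each $\xi_h$ induces a $\mathbb C(t)$-linear derivation of the field $L$ generated over $\mathbb C(t)$ by the coordinates.

The transcendence degree of $L$ is the dimension over $L$ of the space of all such derivations. The $L$-span of the $\xi_h$ is the space of values at $\mathbf Y$ of the Hamiltonian vector fields with $h\in L\otimes R$. We check that it has dimension $4Nn$.

At $n$ distinct smooth points, the differential of a polynomial $h$ can be prescribed arbitrarily. In the second case, choose formal coordinates $y_1,\dots,y_{4N}$ at $\mathbf Y_0$ in which $\mathbf Y=(\epsilon,0,\dots,0)$. The functions $h_1(y_1)+\sum_{i\ge2}y_ih_i(y_1)$ have arbitrary differential along $\mathbf Y$, and polynomials approximate them to any order. In both cases, nondegeneracy of the bracket gives the claim. ∎

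### Proof of Theorem 3.1

For part i, a relation $f(t,\mathbf A(t))=0$ forces the rational function $f(t,0)$ to decay faster than every power, and so to vanish. Thus $\mathbf A$ specialises to zero, and Proposition 3.4 applies with $\Lambda=\mathbb C$.

We now assume that $\mathbf A$ is generic and prove part ii.

*Step 1: over any differential field $\mathcal K\supset\mathbb C(t)$ of meromorphic functions, the transcendence degree $e$ of $\mathbf A$ is $0$ or $4N$.*

Suppose $e>0$, and let $\overline{\mathcal K}$ be the algebraic closure of $\mathcal K$. The $n$-fold tensor power of $\overline{\mathcal K}[\mathbf A]$ over $\overline{\mathcal K}$ is a differential domain. It contains $n$ copies $\mathbf A^{(1)},\dots,\mathbf A^{(n)}$ of $\mathbf A$, which are distinct because $e>0$. They form a regular $\mathbb C^n$-solution.

Let $f(\mathbf A^{(1)},\dots,\mathbf A^{(n)})=0$ be a relation over $\mathbb C(t)$. The multiplication map sends every copy to $\mathbf A$, so $f(\mathbf A,\dots,\mathbf A)=0$. By genericity, $f$ vanishes on the whole diagonal, and in particular at $0$. So Proposition 3.4 applies.

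On the other hand, $\mathbf A$ already has transcendence degree $e$ over some subfield of $\mathcal K$ of finite transcendence degree $b$ over $\mathbb C(t)$. Hence $4Nn\le b+en$ for all $n$, and $e=4N$.

*Step 2: let $\mathcal K'$ be a differential field of finite transcendence degree $b$ over $\mathbb C(t)$ that contains the entries of $\mathbf A$. Then every $\mathbb C(t)$-linear derivation $\delta$ of $\mathcal K'$ commuting with $d/dt$ satisfies $\delta\mathbf A=0$.*

Suppose $\delta\mathbf A\neq0$, and adjoin a transcendental constant $\eta$. The map $e^{\eta\epsilon\delta}$ is a homomorphism of differential rings. Hence
$$\mathbf Y=\sum_{i<n}\frac{(\eta\epsilon)^i}{i!}\,\delta^i\mathbf A$$
is a regular $\mathbb C[\epsilon]/\epsilon^n$-solution. Setting $\eta=0$ in a relation, and then using genericity, shows that $\mathbf Y$ specialises to zero. Thus $4Nn\le b+1$ for all $n$, which is absurd.

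*Step 3: conclusion.*

The function $\varphi=f(t,\mathbf A)$ is transcendental over $\mathbb C(t)$. Over the differential field that it generates, $\mathbf A$ therefore has transcendence degree less than $4N$, and so $0$ by Step 1. It follows that the order of $\varphi$ over any $\mathcal K$ equals the transcendence degree of $\mathbf A$ over $\mathcal K$. This proves properties 1 and 2 of Definition 1.1.

Suppose that $\varphi$ lies in a $4N$-tower. Let $i\ge1$ be the least index such that $\mathbf A$ is algebraic over $\mathcal K_i$. By Step 1, the extension $\mathcal K_i/\mathcal K_{i-1}$ has transcendence degree at least $4N$, so it is strongly normal.

A strongly normal extension has finite transcendence degree. Moreover, its derivations over the base field are spanned by those that commute with $d/dt$, which form the Lie algebra of its Galois group [Ko, Ch. VI]. These extend uniquely to the algebraic extension $\mathcal K_i(\mathbf A)$, where they still commute with $d/dt$ and still span. By Step 2 they all annihilate $\mathbf A$. Hence $\mathbf A$ is algebraic over $\mathcal K_{i-1}$, a contradiction. ∎

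## 4 Study of the Pearcey systems near the zero solution

We consider two kinds of lines, on which the $j$-th endpoint is $x_j(t)$ and the $a_j$ are distinct.

- **Case A.** Here $x_j=a_j+t$, $\tau$ is fixed and $\mathsf H=H$. We put $\rho=t^{1/3}$.
- **Case B.** Here $x_j=a_j+ct$, $\tau=t$ and $\mathsf H=cH+\frac12\widetilde H$. We put $\rho=t^{1/2}$. If $c=0$, we assume that $a_i+a_j\neq0$ for all $i\le j$.

### Formal solutions

For one endpoint $x$, with constant term $a$, the linear system in (G1) is the adjoint representation of
$$\frac{d\phi}{dt}=B\phi\quad\text{(Case A)},\qquad\frac{d\phi}{dt}=\big(cB+\tfrac12C\big)\phi\quad\text{(Case B)}.\tag{4.1}$$
Let $\mu_0,\mu_1,\mu_2$ be the roots of $\mu^3-\tau\mu=x$, viewed as Puiseux series at $t=\infty$, and let $\Theta_\alpha=-\theta_x(\mu_\alpha)$. In Case A, with $\omega=e^{2\pi i/3}$, we have $\mu_\alpha\sim\omega^\alpha\rho$ and
$$\Theta_\alpha=\omega^\alpha\big(\tfrac34t^{4/3}+at^{1/3}\big)+\tfrac\tau2\omega^{-\alpha}t^{2/3}+O(1).\tag{4.2}$$
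In Case B we have $\mu_0=O(1)$, $\mu_{1,2}\sim\pm\rho$ and
$$\Theta_0=-\tfrac{c^2}2t+O(1),\qquad\Theta_{1,2}=\tfrac14(t^2+c^2t)\pm\Big(ct^{3/2}+\big(a-\tfrac{c^3}8\big)t^{1/2}\Big)+O(1).\tag{4.3}$$
In both cases the three $\Theta_\alpha$ are distinct modulo $O(1)$.

After the scaling $\mu=\rho\nu$, the phase $\rho^{-4}\theta_x$ tends to a quartic with three nondegenerate critical points. The saddle point expansions of the integrals of $e^{\mp\theta_x}$ at $\mu_\alpha$ thus give formal solutions of (4.1) and of its dual:
$$\phi_\alpha\simeq\frac{e^{\Theta_\alpha}}{\sqrt{3\mu_\alpha^2-\tau}}\,(1,\mu_\alpha,\mu_\alpha^2)^T,\qquad\psi_\alpha\simeq\frac{e^{-\Theta_\alpha}}{\sqrt{3\mu_\alpha^2-\tau}}\,(\mu_\alpha^2-\tau,\mu_\alpha,1).\tag{4.4}$$
The entries in parentheses stand for Puiseux series, and the entry of degree $l$ in $\mu_\alpha$ is given up to $o(\rho^l)$. The products $\psi_\alpha\phi_\beta$ are constant, and hence equal $\delta_{\alpha\beta}$.

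### The linear Galois group

Galois groups of generalised Airy equations were studied by Katz [Ka]. We give the short argument needed here.

**Lemma 4.1.** *In Cases A and B, condition (G1) holds for every $N\ge1$.*

*Proof.* The solutions of (4.1) are entire. Every algebraic function in the Picard–Vessiot field is therefore rational, so the Galois group is connected.

Suppose that the group is reducible. Then (4.1) or its dual has a solution spanning an invariant line. Being entire, this solution is the exponential of a polynomial times a polynomial vector. It must be proportional to one of the solutions (4.4). This is impossible, since the first entry of $e^{-\Theta_\alpha}\phi_\alpha$ and the last entry of $e^{\Theta_\alpha}\psi_\alpha$ have exact order $\rho^{-1}$.

A connected irreducible subgroup of $GL_3$ contains $SL_3$ or lies in a conjugate of $\mathbb C^*SO_3$. In the second case the system is isomorphic to its dual twisted by a system of rank one. The three $\Theta_\alpha$ then form, in some order, an arithmetic progression modulo $O(1)$. The leading terms in (4.2) and (4.3) exclude this. So the group in (G1) projects onto each factor $PSL_3$.

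By the Goursat–Kolchin–Ribet argument [Ka, §1.8], such a subgroup is either $PSL_3^N$, or projects onto the graph of an automorphism in some pair of factors $i\ne j$. In the latter case the two adjoint systems are isomorphic. The sets $\{\Theta_\alpha-\Theta_\beta\}$ for $a=a_i$ and $a=a_j$ then agree modulo $O(1)$.

In Case A the coefficient of $t^{4/3}$ determines the pair $\alpha\ne\beta$, and the coefficient of $t^{1/3}$ gives $a_i=a_j$. In Case B we compare the differences that have no $t^2$ term. They give $a_i=a_j$, or else $c=0$ and $a_i=-a_j$. All these possibilities have been excluded. ∎

The transcendence degree of a solution of a linear system is the dimension of its Galois orbit. Since $PSL_3^N$ is transitive on $\mathcal O^N$, we obtain the following.

**Corollary 4.2.** *For fixed $\tau$ and distinct $a_j$, no nonzero element of $\mathbb C(s)\otimes R$ vanishes on $(\kappa_jZ(s+a_j))_{j\le N}$. In particular $Z(s)$ is generic in $\overline{\mathcal O}$.*

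### The quadratic obstruction

**Lemma 4.3.** *Condition (G2) holds in Cases A and B. Both (G1) and (G2) hold for the first system in (2.7), and for the second one when $r\ne0$.*

*Proof.* For each endpoint take the formal solution
$$A_j=(\phi_1+\phi_2)(\psi_1-\psi_2)$$
of the linear system. It has rank one and trace zero. Its entries are Laurent polynomials in $\zeta_j=e^{\Theta_1-\Theta_2}$, with Puiseux series as coefficients. We treat the $\zeta_j$ as independent variables, and we call *residue* the coefficient of $t^{-1}\zeta_1^0\cdots\zeta_N^0$.

A derivative has residue zero. A solution of (3.2) would give $\mathsf H_2^V(t,\mathbf A)=\frac d{dt}f(t,\mathbf A)$. It is therefore enough to show that each $\mathsf H_2^V(t,\mathbf A)$ has a nonzero residue. The component $V$ is either quadratic in one $A_j$ or bilinear in a pair $A_i,A_j$. Let $v_j,w_j,u_j,z_j$ be the contributions of $A_j$ to $v,w,u,z$.

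In Case A, with a suitable choice of square roots, (4.4) gives to leading order
$$v_j\simeq\tfrac13t^{-2/3}\big(i\sqrt3-\zeta_j+\zeta_j^{-1}\big),\qquad w_j\simeq\tfrac13t^{-1/3}\big(-2i\sqrt3+\zeta_j-\zeta_j^{-1}\big).$$
The residue of $-\frac32v_jw_j$ is $-\frac43$. For $i\neq j$, the residue of $-\frac32(v_iw_j+v_jw_i)$ is $-2$.

In Case B we get
$$v_j\simeq-\frac{\zeta_j-\zeta_j^{-1}}{2t},\qquad w_j\simeq\frac2{\sqrt t},\qquad u_j\simeq-\frac{\zeta_j+\zeta_j^{-1}}{\sqrt t},\qquad z_j\simeq\frac{\zeta_j-\zeta_j^{-1}}2.$$
The quadratic part of $cH$ is of order $t^{-3/2}$ and does not contribute. The quadratic part of $\frac12\widetilde H$ has residue $-2$ in the components of the first kind, and $-3$ in those of the second kind.

For the systems (2.7), condition (G1) is Lemma 4.1 with $N=1$. By the last display, the quadratic part of $\frac12\tilde h$ has residue $-\frac12$.

The quadratic part of $h$ has a simple pole at $r=0$, with residue $2A_{22}^2\ne0$. The left side of (3.2) is regular at $r=0$ if $f$ is, and otherwise has a pole of order at least two. So (3.2) has no solution in this case either. ∎

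## 5 The logarithmic derivative of $F$ and proofs of Theorems 1.2 and 1.3

We first express the derivative in $\tau$ as a function on the phase space.

**Lemma 5.1.** $2\partial_\tau\log F=\widetilde H-v$.

*Proof.* By (2.6) and (2.3),
$$w=2\frac{dH}{d\tau}=2S_{23}+\{\widetilde H,H\},$$
so that $\{H,\widetilde H\}=u$ along our solution. The explicit derivative of $\widetilde H$ in $s$ is $w$, and $\partial_sv=u$ by (2.3). Hence $\frac d{ds}(\widetilde H-v)=w$, and
$$\Delta=2\partial_\tau\log F-\widetilde H+v=-\operatorname{tr}JM-\widetilde H+v$$
does not depend on $s$.

Evaluate $\Delta$ at $\lambda\vec a+s$. By Lemma 2.2, its Taylor coefficients in $\lambda$ are polynomials $\Delta_n(s,Z(s))$ with $\Delta_n(s,0)=0$. They are constant in $s$. By Corollary 4.2, each $\Delta_n$ is then constant on $\mathbb C\times\overline{\mathcal O}$, and so it is zero. ∎

By (2.6), (2.7) and Lemma 5.1, each function in Theorems 1.2 and 1.3 has the form $f(t,\mathbf A)$, where $f\in\mathbb C(t)\otimes R$ has a nonzero linear part. In view of Theorem 3.1 ii and Section 4, it remains to prove in each case that $\mathbf A$ is generic.

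### Proof of Theorems 1.2 i and 1.3 i

Let $\tau=t\to+\infty$, and let $x,y=O(t)$ be real. The integral defining $Q$ shows that $\phi$ and $\partial_x\phi$ are bounded. After conjugation by $\operatorname{diag}(1,t^{1/2},t)$, the matrix $B(x)$ has norm $O(t^{1/2})$. Since $|\psi(0)|=\pi^{-1/2}e^{-t^2/4}$, Gronwall's inequality gives
$$|\psi(x)|+|\partial_x\psi(x)|\le e^{-t^2/4+O(t^{3/2})}.$$
From
$$K(x,y)=\frac{\psi(y)-\psi(x)}{x-y}\,\phi(x)=\psi(y)\,\frac{\phi(x)-\phi(y)}{x-y}$$
we get $K(x,y)=O(e^{-t^2/5}|\phi(x)|)$ and $K(x,y)=O(|\psi(y)|)$.

The support of $\sigma$ has fixed length. The Fredholm and Neumann series therefore give $F\to1$ and $g\to I$. They also give the pointwise estimates $|\Phi-\phi|=o(|\phi|)$ and $|\Psi-\psi|=o(|\psi|)$. The vectors $\phi$ and $\psi$ never vanish, because they are nontrivial solutions of linear systems. Thus $A_j\ne0$ for large $t$, and $A_j=O(e^{-t^2/5})$.

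Theorem 3.1 i shows that the solution is generic, both in Case B and for the second system in (2.7). ∎

### Proof of Theorem 1.2 ii

Fix a basis of $\mathbb C[s]\otimes R$ made of monomials. A solution is generic if and only if, for each finite subset of this basis, the Wronskian in $s$ of these monomials along the solution is not identically zero. Let $\mathcal W(s,\lambda,\gamma)$ be one such Wronskian, for the solution with parameters $(\lambda\vec a+s,\tau,\gamma\vec k)$.

For $\lambda\ne0$ and $\gamma\to0$ we have
$$A_j=\gamma\kappa_jZ(s+\lambda a_j)+O(\gamma^2).$$
The leading coefficient of $\mathcal W$ in $\gamma$ is the Wronskian of the same monomials along $(\kappa_jZ(s+\lambda a_j))_j$. It is nonzero by Corollary 4.2. Hence $\mathcal W\not\equiv0$.

We now pass from small $\gamma$ to $\gamma=1$. By (2.3), $\mathcal W$ is a polynomial in $s$, $\lambda$ and $\mathbf A$. Lemma 2.2 gives
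$$\mathcal W(s,\lambda,\gamma)=\sum_{n\ge0}\lambda^n\,\mathcal W_n\big(s,\gamma Z(s)\big),$$
where the $\mathcal W_n$ are polynomial functions on $\mathbb C\times\overline{\mathcal O}$. One of them is nonzero. Since $Z(s)$ is generic, it follows that $\mathcal W(s,\lambda,1)\not\equiv0$.

This function of $(s,\lambda)$ is an entire function divided by a power of $F$. The values of $\lambda$ for which the numerator or $F$ vanishes identically in $s$ form a discrete set. There are countably many Wronskians, so the solution is generic for all $\lambda$ outside a countable set. ∎

### Proof of Theorem 1.3 ii

Take $\tau=0$. Let $\mathcal W(r,k)$ be the Wronskian in $r$, along the solution $A$, of finitely many linearly independent monomials of $\mathbb C[r]\otimes\mathbb C[\overline{\mathcal O}]$. Since $A=-kZ(r)+O(k^2)$, we have $\mathcal W\not\equiv0$ as above.

The centre of the interval is now fixed at $s=0$. Direct integration and the reflection formula give
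$$Q(0)=\frac{\Gamma(1/4)}{2^{3/2}\pi},\qquad Q''(0)=-\frac{\Gamma(3/4)}{\sqrt2\,\pi}=-\frac1{\Gamma(1/4)}.$$
By parity, the only nonzero entries of $Z(0)$ are
$$Z_{12}=-\frac{\Gamma(1/4)}{(2\pi)^{3/2}},\qquad Z_{32}=\frac1{\sqrt\pi\,\Gamma(1/4)}.$$
Apply Lemma 2.2 with $\vec a=(-1,1)$, $\vec k=(0,1,0)$, $\lambda=r$ and $\gamma=k$. It gives
$$\mathcal W(r,k)=\sum_{n\ge0}r^n\,\mathcal W_n(kZ_{12},kZ_{32}),$$
where the $\mathcal W_n$ are polynomials with rational coefficients, not all zero.

By Chudnovsky's theorem [Chu], $\pi$ and $\Gamma(1/4)$ are algebraically independent over $\mathbb Q$. Hence so are $kZ_{12}$ and $kZ_{32}$, for every algebraic $k\ne0$. Therefore $\mathcal W(\cdot,k)\not\equiv0$ for every choice of monomials, and $A$ is generic. ∎

## 6 Appendix: computations for Proposition 2.1

### The resolvent

Let $\mathcal R=(1-K\sigma)^{-1}K$ and $\hat A_j=\kappa_j\Phi(a_j)\Psi(a_j)$. Taking the commutator with multiplication by $x$ gives
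$$(x-y)\mathcal R(x,y)=\Psi(y)\Phi(x).\tag{6.1}$$
In particular $\Psi(x)\Phi(x)=0$, so $\hat A_j\in\overline{\mathcal O}$. Since $\partial_{a_j}\sigma=-\kappa_j\delta_{a_j}$, we have
$$\partial_{a_j}\Phi(x)=-\frac{\hat A_j\Phi(x)}{x-a_j},\qquad\partial_{a_j}\Psi(x)=\frac{\Psi(x)\hat A_j}{x-a_j},$$
$$\partial_{a_j}M=-\hat A_j,\qquad\partial_{a_j}\log F=\kappa_j\mathcal R(a_j,a_j).\tag{6.2}$$
From (6.1) and $M=\int\sigma\Phi\psi=\int\sigma\phi\Psi$ we also get
$$(1-K\sigma)^{-1}(x\phi)=(x-M)\Phi,\qquad(x\psi)(1-\sigma K)^{-1}=\Psi(x+M).\tag{6.3}$$

Let $(\mathcal D,X,X_1)$ be either $(\partial_x+\partial_s,B,J^2)$ or $(2\partial_\tau,C,J)$. In both cases $X(x)=X(0)+xX_1$. By (2.1), the corresponding derivative of the kernel, $(\partial_x+\partial_y)K$ or $2\partial_\tau K$, equals $\psi(y)X_1\phi(x)$. Differentiating $\Phi=\phi+K\sigma\Phi$ thus gives
$$(1-K\sigma)\mathcal D\Phi=(X+MX_1)\phi.$$
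Using (6.3), and arguing in the same way for $\Psi$ and $F$, we find
$$\mathcal D\Phi=(X+[M,X_1])\Phi,\qquad\mathcal D\Psi=-\Psi(X+[M,X_1]),\qquad\mathcal D\log F=-\operatorname{tr}X_1M.\tag{6.4}$$

The matrix $g$ commutes with $J$. So $v=\operatorname{tr}J^2S$ and $w=\operatorname{tr}JS$ can be computed from the $\hat A_j$, and $(\partial_{a_j}g)g^{-1}=-T(A_j)$. With (6.2) and (6.4), this proves (2.4) and the last three identities in (2.6).

### The derivative in $s$

By (6.2) and (6.4),
$$-\sum_j\hat A_j=\partial_sM=[B(0),M]+[M,J^2]M+\Big[J^2,\int y\,\sigma\Phi\psi\,dy\Big].$$
Taking traces against $J^2$ and $J$ removes the last term and gives
$$-v=M_{23}-M_{12}+M_{13}^2,\qquad-w=M_{33}-M_{11}+M_{13}(M_{12}+M_{23}-\tau).$$
We have $g=I+M_{13}J+nJ^2$ with $n=\frac12(M_{13}^2+M_{12}+M_{23})$. Multiplying out,
$$g\big(B+[M,J^2]\big)g^{-1}=\begin{pmatrix}0&1&0\\M_{13}^2+M_{23}-n&0&1\\x-w&\tau+n-M_{12}&0\end{pmatrix}=B-\tfrac v2J-wJ^2.\tag{6.5}$$
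Now add $(\partial_sg)g^{-1}=-vJ-\frac w2J^2$. We find that $Y=g\Phi$ satisfies
$$(\partial_x+\partial_s)Y=\mathcal BY,\qquad\mathcal B=B-\tfrac32(vJ+wJ^2),$$
and that $\Psi g^{-1}$ satisfies the dual equation. Since $\mathcal B(a_j)=\nabla_jH$, the first system in (2.3) follows.

By (6.1), $\mathcal R(a_j,a_j)=\Psi(a_j)\,\partial_x\Phi(a_j)$. By (6.2) and (6.4),
$$\partial_x\Phi=\Big(B+[M,J^2]+\sum_i\frac{\hat A_i}{x-a_i}\Big)\Phi.$$
The term $i=j$ drops out because $\Psi(a_j)\hat A_j=0$. With (6.5) this gives (2.5). Summing over $j$ gives $\partial_s\log F=H$.

### The derivative in $\tau$

By (6.4), $2\partial_\tau Y=\mathcal CY$ and $2\partial_\tau A_j=[\mathcal C(a_j),A_j]$, where
$$\mathcal C=g\big(C+[M,J]\big)g^{-1}+2(\partial_\tau g)g^{-1}.$$
The matrix $\mathcal C-xJ$ does not depend on $x$. The components of $Y$ are linearly independent functions of $x$, because those of $\phi$ are. Hence $\mathcal C$ can be read off from $\partial_\tau Y$.

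The first row gives $2\partial_\tau Y_1=Y_3+\frac v2Y_1$. Write a prime for $\partial_x+\partial_s$, so that $Y_2=Y_1'$ and $Y_3=Y_2'+\frac32vY_1$. The first system in (2.3), together with (2.6), gives
$$v'=u,\qquad u'=-3z+\tau v-3v^2,\qquad2\partial_\tau v=w'.$$
Differentiating the first row twice, we obtain
$$\mathcal C=\begin{pmatrix}\frac v2&0&1\\x+\frac u2-\frac32w&\tau-v&0\\1-\frac32z-\tau v+\frac34v^2&x-\frac u2-\frac32w&\tau+\frac v2\end{pmatrix}.$$
Thus $\mathcal C(a_j)=\nabla_j\widetilde H+\frac v2I$, which proves the second system in (2.3). ∎
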